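# Necessary and sufficient conditions for the pathwise turnpike property in input-constrained stochastic linear-quadratic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stabilizable and detectable discrete-time linear-quadratic problems with centered, square integrable i.i.d. additive noise and hard input constraints. The input set is the sum of a subspace and a compact convex set, and has the origin in its interior. We prove strict dissipativity and a pathwise turnpike theorem under two conditions on the modes that the unconstrained inputs cannot reach. None of them may lie outside the unit disk, and in each Jordan block of size $m$ on the unit circle the $i$-th noise coordinate must have a finite moment of order $(2m+2)/i$. Both conditions are also necessary when near-optimality is measured against the stationary cost and that cost is attainable, up to a constant, from every deterministic initial state.

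## I. INTRODUCTION

An optimal control problem has the turnpike property if its near-optimal solutions follow one distinguished solution at all but a bounded number of times, however long the horizon is. In deterministic problems this solution is usually a steady state, and the property is closely tied to strict dissipativity [1], [2].

Under persistent noise a stationary process takes the place of the steady state, an idea already present in stochastic models of economic growth [3]. Schießl, Ou, Faulwasser, Baumann and Grüne [4, Theorem 3] used dissipativity to prove a pathwise turnpike property in probability for unconstrained linear-quadratic problems with Gaussian noise. They later admitted square integrable noise, linear cost terms and variance penalties [5]. In continuous time, Riccati methods give exponential estimates for unconstrained problems, see, e.g., [6], [7]. Constraints are allowed in the nonlinear theory of [8] and in its application to predictive control [9], but there strict dissipativity is a hypothesis. We know of no result that decides when it holds for the problem of [4] with saturating inputs.

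This paper answers that question for input sets that are the sum of a subspace and a compact convex set and have the origin in their interior. Our first contribution is strict dissipativity and a pathwise turnpike theorem under a spectral condition and a moment condition (Theorems 2 and 3). Without constraints both conditions are void, and the turnpike theorem of [4] is recovered. Our second contribution is the converse (Theorem 4): both conditions are necessary if the turnpike statement of [4] is to hold, non-vacuously, for all deterministic initial states. In particular, finite variance no longer suffices. A saturated integrator needs exactly four moments. We do not claim exponential rates, and we do not treat state constraints.

The storage function of [4] is built from the Riccati equation, which is unavailable here. We use the relative value function of the average cost problem instead. It can grow faster than quadratically, so the main work is to show that it is integrable along the optimal stationary process and that it yields a storage function bounded from below. We borrow Korobov's controllability function [10], the vanishing discount method for convex problems [11], the state-dependent sampling of Dai and Meyn [12], and Willems' required supply [1]. The spectral condition is familiar from stabilization with bounded inputs [13]; for noisy systems with a Lyapunov stable system matrix see [14]. The loss of moments has a classical analogue in queueing theory [15].

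Section II states the problem and collects deterministic estimates. Section III constructs the optimal stationary pair. Section IV proves dissipativity, the turnpike theorem and its converse. Section V gives examples, and Section VI summarizes.

## II. SETTING AND PRELIMINARIES

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the problem data.

### A. Problem formulation

Let $(A,B)\in\mathbb R^{n\times n}\times\mathbb R^{n\times l}$ be stabilizable and consider
$$X(k+1)=AX(k)+BU(k)+W(k),\qquad X(0)=X_0\in L^2(\mathcal F_0).\tag{1}$$
Here $(\mathcal F_k)$ is a filtration, and $\mathcal F_0$ carries a uniformly distributed random variable. The $W(k)$ are i.i.d. copies of a centered $W\in L^2$. Each $W(k)$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. No density is assumed.

A control is *admissible* if $U(k)\in L^2(\mathcal F_k)$ and $U(k)\in\mathbb U$ almost surely, where
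$$\mathbb U=\mathbb L+\mathbb U_0,\qquad \mathbb L\text{ a subspace},\quad \mathbb U_0\text{ compact and convex},\quad 0\in\operatorname{int}\mathbb U .$$
We minimize $J_N(X_0,U)=\sum_{k<N}\ell(X(k),U(k))$ over admissible controls, with
$$\ell(X,U)=\mathbb E\big[\|X\|_Q^2+\|U\|_R^2+\varphi(X,U)\big].\tag{2}$$
We assume $R>0$, $Q\ge0$, and $(A,Q^{1/2})$ detectable. The function $\varphi:\mathbb R^{n+l}\to\mathbb R$ is convex with $\varphi(x,u)\le C(1+\|(x,u)\|^2)$. These assumptions hold throughout. The problem of [4] has $\mathbb U=\mathbb R^l$, $\varphi=0$, and Gaussian $W$ and $X_0$.

The first lemma is known [2], [4].

**Lemma 1.** There are matrices $S>0$ and $H>0$ with
$$\|x\|_Q^2+\|u\|_R^2+\|x\|_S^2-\|Ax+Bu\|_S^2=\|(x,u)\|_H^2.\tag{3}$$

*Proof.* Choose $Y$ such that $A_Y=A-YQ^{1/2}$ is Schur stable, and solve $S_0-A_Y^TS_0A_Y=I$. Young's inequality gives $\|Ax+Bu\|_{S_0}^2\le\|x\|_{S_0}^2-\frac12\|x\|^2+C(\|x\|_Q^2+\|u\|_R^2)$. Take $S=S_0/(2C)$. ∎

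Set $q(x,u)=\|(x,u)\|_H^2+\varphi(x,u)$. Since $\varphi$ has an affine minorant, we may add a constant to it and assume that, for some $c_0>0$,
$$c_0\|(x,u)\|^2\le q(x,u)\le C(1+\|(x,u)\|^2).\tag{4}$$
Along admissible solutions,
$$\mathbb E\,q(X(k),U(k))=\ell(X(k),U(k))+\mathbb E\|X(k)\|_S^2-\mathbb E\|X(k+1)\|_S^2+\mathbb E\|W\|_S^2.\tag{5}$$

**Definition 1.** An admissible solution $(X^s,U^s)$ of (1) is a *stationary pair* if the law of $(X^s(k),U^s(k))$ does not depend on $k$. Its stage cost is denoted by $\ell^s$. For a second solution driven by the same noise we write $\Delta(k)=(X(k)-X^s(k),U(k)-U^s(k))$.

**Definition 2.** A stationary pair is *cheaply reachable* from $X_0$ if
$$\sup_N\big(\inf_UJ_N(X_0,U)-N\ell^s\big)<\infty.\tag{6}$$
It is a *turnpike in probability* for $X_0$ if, in addition, for all $\delta,\varepsilon,\eta>0$ the number $\#\{k<N:\mathbb P(\|\Delta(k)\|_H^2\ge\varepsilon)>\eta\}$ is bounded uniformly over all $N$ and all admissible $U$ with
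$$J_N(X_0,U)\le N\ell^s+\delta.\tag{7}$$

The counting property is the qualitative content of [4, Theorem 3]. Condition (6), cf. [9], ensures that for large $\delta$ some control satisfies (7) on every horizon.

### B. Critical modes and noise-free trajectories

Let $\mathcal R=\sum_{i<n}A^iB\mathbb L$ be the subspace reachable with the unconstrained inputs, and let $\bar A$ be the map induced by $A$ on $\mathbb R^n/\mathcal R$. We write $\rho(\bar A)$ for its spectral radius, taken to be zero if $\mathcal R=\mathbb R^n$. For bounded $\mathbb U$ we have $\bar A=A$.

Index the Jordan blocks of $\bar A$ on the unit circle by $j\in\mathcal J$, keeping one block from each conjugate pair. Let block $j$ have eigenvalue $\mu_j$ and size $m_j$. Its suitably scaled Jordan coordinates define a linear map $\Pi_j:\mathbb R^n\to\mathbb K_j^{m_j}$ with
$$\Pi_j\mathcal R=0,\qquad \Pi_jA=\mu_j(I+F)\Pi_j,\qquad Fy=(0,y_1,\dots,y_{m_j-1}).\tag{8}$$
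Here $\mathbb K_j=\mathbb R$ if $\mu_j=\pm1$, and $\mathbb K_j=\mathbb C$ otherwise.

Put $[y]=\max_i|y_i|^{1/i}$ and $D_t=\operatorname{diag}(t,t^2,\dots,t^{m_j})$. Then $[\cdot]$ is subadditive and $[D_ty]=t[y]$ for $t>0$. Define
$$\tau_j(x)=[\Pi_jx],\quad p_j=2m_j+1,\quad \Psi_j=\tau_j^{p_j},\quad \Psi(x)=\max\{1,\ \|x\|^2,\ \Psi_j(x):j\in\mathcal J\}.$$
Our moment condition is
$$\mathbb E\,|(\Pi_jW)_i|^{(2m_j+2)/i}<\infty\qquad\text{for all }j\in\mathcal J,\ 1\le i\le m_j.\tag{M}$$
Equivalently, $\tau_j(W)\in L^{p_j+1}$ for all $j$. Gaussian noise always satisfies (M). Condition (M) implies
$$\mathbb E\,\Psi(W)<\infty.\tag{M$'$}$$
All exponents $p_j/i$ exceed $2$. Hence $\Psi$ is convex, and for $0\le\theta\le1$
$$\Psi(x+x')\le C(\Psi(x)+\Psi(x')),\qquad\Psi(\theta x)\le1+\theta^2\Psi(x).\tag{9}$$

A *noise-free trajectory* is a sequence with $z(k+1)=Az(k)+Bv(k)$ and $v(k)\in\mathbb U-\mathbb U$. Means of solutions of (1) and pathwise differences of two solutions are of this kind.

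**Lemma 2.** There is $t_0\in\mathbb N$ such that all noise-free trajectories satisfy the following.

(a) $\tau_j(z(k'))\le C(\tau_j(z(k))+|k-k'|)$ for all $k,k'$.

(b) If $\mathcal I$ consists of $t\ge t_0$ consecutive times and $\max_{k\in \mathcal I}\tau_j(z(k))\ge t$, then $\sum_{k\in \mathcal I}\|z(k)\|^2\ge ct^{p_j}$.

(c) $\Psi(z(N))\le C\Psi(z(0))+C\sum_{k<N}\|(z(k),v(k))\|^2$.

*Proof.* The set $\Pi_jB(\mathbb U-\mathbb U)$ is bounded. Thus, for $t\ge1$, the sequence $y(k)=\mu_j^{-k}D_t^{-1}\Pi_jz(k)$ satisfies
$$y(k+1)=y(k)+t^{-1}(Fy(k)+w(k)),\qquad|w_i(k)|\le Ct^{1-i}.\tag{10}$$

(a) For $k\ne k'$ take $t=\tau_j(z(k))+|k-k'|$. Then $\|y(k)\|\le C$. The matrices $(I+F/t)^s$ are uniformly bounded for $|s|\le t$, so $\|y(k')\|\le C$.

(b) Suppose the claim fails for all $c$ and $t_0$. Then there are trajectories with $t\to\infty$, $\max_{\mathcal I}\|y\|\ge1$ and $t^{-1}\sum_{\mathcal I}|y_{m_j}|^2\to0$. Divide $y$ by $\max_{\mathcal I}\|y\|$, rescale time by $1/t$, and interpolate linearly. By (10) and the Arzelà–Ascoli theorem, a subsequence converges uniformly to a nonzero function $\bar y$ on $[0,1]$. It satisfies $\bar y_i'=\bar y_{i-1}$ for $i\ge2$ and $\bar y_{m_j}=0$. These equations force $\bar y=0$, a contradiction.

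(c) For $N\ge1$ the dynamics bound $\|z(N)\|^2$ by the last summand. Let $\tau=\tau_j(z(N))$, which we may assume to be large, and let $C\ge1$ be the constant in (a). Then $\tau_j(z(0))\ge\tau/(2C)$ or $N\ge\tau/(2C)$. In the first case $\Psi(z(0))\ge c\tau^{p_j}$. In the second, apply (b) to the last $\lfloor\tau/(2C)\rfloor$ times up to $N$. ∎

By (c) and (9), under (M$'$) the property $\mathbb E\Psi(X(k))<\infty$ propagates along admissible solutions.

If $\Psi(x)=\Psi_j(x)$ for some $j$, we call the first such $j$ the *type* of $x$ and set $\operatorname{len}(x)=\lfloor\tau_j(x)\rfloor$. Otherwise $x$ has type $0$ and $\operatorname{len}(x)=1$. By Lemma 2(b), each noise-free trajectory with $z(0)=x$ satisfies
$$\sum_{k<\operatorname{len}(x)}\|z(k)\|^2\ge c\Psi(x)-C,\qquad1\le\operatorname{len}(x)\le\Psi(x)^{1/3}.\tag{11}$$

Finally, Burkholder's square function inequality [16] implies, for martingale differences $d_i$ and $s\ge2$,
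$$c_s\sum_i\mathbb E|d_i|^s\le\mathbb E\Big|\sum_id_i\Big|^s\le C_s\Big(\sum_i\|d_i\|_{L^s}^2\Big)^{s/2}.\tag{12}$$

## III. STATIONARY SOLUTIONS AND AVERAGE OPTIMALITY

Throughout this section we assume $\rho(\bar A)\le1$ and (M$'$). Two preparatory lemmas provide a comparison control and the relative value function. The comparison control has to tolerate amplified noise, because we will later mix it with another solution using a small weight. Put $\alpha=2+4\max_jm_j$, with $\alpha=2$ if $\mathcal J=\emptyset$.

**Lemma 3.** There is $b>0$ with the following property. For $x\in\mathbb R^n$ and $\theta\in(0,1]$, system (1) with noise $W(k)/\theta$ and initial value $x$ has an admissible solution $(Z,V)$ and an adapted integrable process $M$ such that $M(0)\le C\Psi(x)$, $M(k)\ge\Psi(Z(k))$, and
$$2q(Z(k),V(k))+\mathbb E[M(k+1)\mid\mathcal F_k]\le M(k)+b\theta^{-\alpha}.\tag{13}$$

*Proof.* *Step 1: one block.* We drop the index $j$. Following [10], set
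$$\Gamma(T)=\int_0^T(T-s)\,e^{-sF}e_1e_1^*e^{-sF^*}ds=D_T\Gamma(1)D_T .$$
For $T>0$ both $\Gamma$ and $\Gamma'$ are positive definite. Integration by parts gives $F\Gamma+\Gamma F^*=Te_1e_1^*-\Gamma'$.

Fix a small $\omega>0$. For $y\neq0$ define $T(y)$ by $y^*\Gamma(T(y))^{-1}y=\omega$, and put
$$\pi=\Gamma(T(y))^{-1}y,\qquad f(y)=-\tfrac12T(y)\pi_1e_1.$$
Let $T(0)=0$ and $f(0)=0$. The function $T$ is smooth away from $0$, with $T(D_ty)=tT(y)$ and $T(\mu y)=T(y)$. In particular it is comparable to $[\cdot]$. Moreover $f(D_ty)=f(y)$ and $\|f\|\le C\sqrt\omega$, with $C$ independent of $\omega$. Implicit differentiation yields
$$T'(y)(Fy+f(y))=\frac{2\operatorname{Re}\pi^*(Fy+f(y))}{\pi^*\Gamma'\pi}=-1.\tag{14}$$

Let $y^+=\mu(y+Fy+f(y))+\Pi W/\theta$, and suppose first that $T=T(y)\ge1$. With $\hat y=D_T^{-1}y$ we have
$$T(y^+)=T\cdot T(\hat y+d),\qquad d=T^{-1}(F\hat y+f(\hat y))+D_T^{-1}\Pi W/(\mu\theta).$$
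Uniformly on the compact set $\{T(\hat y)=1\}$, and for all $d$,
$$T(\hat y+d)^p\le1+pT'(\hat y)d+C(\|d\|^2+[d]^p).$$
This follows from Taylor's formula for small $d$ and from subadditivity of $[\cdot]$ otherwise. Taking expectations and using (14), $\mathbb EW=0$, (M$'$) and $p/m>2$, we get
$$\mathbb E\,T(y^+)^p\le T^p-pT^{p-1}+C(\theta^{-2}T^{p-2}+\theta^{-p}).$$
Since $\|y\|^2\le CT^{p-1}$, Young's inequality gives
$$\mathbb E\,T(y^+)^p\le T(y)^p-c\|y\|^2+C\theta^{-\alpha}.\tag{15}$$
For $T(y)<1$, (15) follows directly from (M$'$).

*Step 2: a system with direct actuation.* Let $\mathcal S\supset\mathcal R$ be the reachable subspace of $(A,B)$. The map $(\Pi_j)_j$ sends $\mathcal S$ onto $\prod_j\mathbb K_j^{m_j}$. Indeed, the map induced on the quotient by the image has only unimodular eigenvalues and is Schur stable by stabilizability, so this quotient is trivial.

Using a fixed linear right inverse, choose $v_1(\xi)\in\mathcal S$ with $\Pi_jv_1(\xi)=\mu_jf_j(\Pi_j\xi)$ for all $j$. Let $\Pi_{\mathcal R}$ be the orthogonal projection onto $\mathcal R$, and consider
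$$\xi(k+1)=A\xi(k)+v(k)+W(k)/\theta,\qquad v(k)=v_1(\xi(k))-\Pi_{\mathcal R}A\xi(k),\qquad\xi(0)=x.$$
Let $\Pi_0$ give the coordinates of the Schur stable part $A_0$ of $\bar A$, and let $P_0-A_0^TP_0A_0=I$. The function
$$\Phi(\xi)=1+\|\Pi_{\mathcal R}\xi\|^2+\|\Pi_0\xi\|_{P_0}^2+\sum_jT_j(\Pi_j\xi)^{p_j}$$
is comparable to $\Psi$. With $w=v_1(\xi(k))+W(k)/\theta$, we have $\Pi_{\mathcal R}\xi(k+1)=\Pi_{\mathcal R}w$ and $\Pi_0\xi(k+1)=A_0\Pi_0\xi(k)+\Pi_0w$. Together with (15), this shows
$$\mathbb E[\Phi(\xi(k+1))\mid\mathcal F_k]\le\Phi(\xi(k))-c\|\xi(k)\|^2+C\theta^{-\alpha}.$$

*Step 3: realization through $B$.* Using a basis of $\mathcal S$ that extends a basis of $\mathcal R$, choose linear maps $G_0,\dots,G_{n-1}:\mathcal S\to\mathbb R^l$ with $G_i\mathcal R\subset\mathbb L$ and $\sum_iA^{n-1-i}BG_i=A^{n-1}$ on $\mathcal S$. Set $v$ and $\xi$ to zero at negative times, and let $V(k)=\sum_iG_iv(k-i)$. For small $\omega$ we have $V(k)\in\mathbb U$. Variation of constants gives
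$$Z(k)-\xi(k)=\sum_{i=1}^{n-1}\Big(\sum_{s<i}A^{i-1-s}BG_s-A^{i-1}\Big)v(k-i).$$
The maps in parentheses preserve $\mathcal R$, so each $\Pi_j(Z(k)-\xi(k))$ is bounded. Also $q(Z(k),V(k))\le C+C\sum_{i=0}^{n-1}\|\xi(k-i)\|^2$. Therefore
$$M(k)=K_1\Phi(\xi(k))+K_2\sum_{i=1}^{n-1}(n-i)\|\xi(k-i)\|^2$$
has the required properties if first $K_2$ and then $K_1$ is chosen large. ∎

**Lemma 4.** There are $g\ge0$, a convex function $h\ge0$ and a continuous map $\kappa:\mathbb R^n\to\mathbb U$ such that
$$h(x)+g=\min_{u\in\mathbb U}\{q(x,u)+\mathbb E\,h(Ax+Bu+W)\},\tag{16}$$
the minimum is attained at $\kappa(x)$, and
$$c\Psi-C\le h\le C\Psi.\tag{17}$$
Every stationary pair satisfies $\ell^s\ge g-\mathbb E\|W\|_S^2$.

*Proof.* Let $\mathcal V_\beta$ be the optimal value for the cost $q$ with discount factor $\beta\in(0,1)$. For a nonnegative inf-compact cost and weakly continuous transitions, $\mathcal V_\beta$ is the increasing limit of value iteration started at zero and solves the Bellman equation with a measurable minimizer [17, Theorem 2]. Hence $\mathcal V_\beta$ is convex. By (4) and Lemma 3,
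$$c_0\|x\|^2\le\mathcal V_\beta(x)\le C\Psi(x)+b/(1-\beta).$$
Put $h_\beta=\mathcal V_\beta-\min\mathcal V_\beta$ and $\omega_\beta=\max\{h_\beta(x):\|x\|^2\le9b/c_0\}$.

Let $Y$ be a discount optimal solution started at a minimizer of $\mathcal V_\beta$. Let $(Z,V,M)$ be given by Lemma 3 for $x$ and $\theta=1$. Define $\Theta(k)=\mathcal V_\beta(Z(k))-\mathcal V_\beta(Y(k))-M(k)$. The Bellman equation and (13) give
$$\Theta(k)\le\beta\,\mathbb E[\Theta(k+1)\mid\mathcal F_k]+b-c_0(\|Z(k)\|^2+\|Y(k)\|^2).$$
So $\beta^k\Theta(k)$ is a submartingale up to the first time $\sigma$ at which $c_0(\|Z\|^2+\|Y\|^2)\le b$. At that time convexity yields
$$\Theta(\sigma)\le\tfrac12\big(\mathcal V_\beta(2Z(\sigma)-Y(\sigma))-\mathcal V_\beta(Y(\sigma))\big)\le\tfrac12\omega_\beta .$$
Moreover $\beta^N\mathbb E\mathcal V_\beta(Z(N))\to0$, because $\mathbb EM(N)$ grows at most linearly. Stopping at $\sigma\wedge N$ and letting $N\to\infty$ gives $h_\beta(x)\le C\Psi(x)+\omega_\beta/2$. Maximizing over the ball shows $\omega_\beta\le C$. Thus $0\le h_\beta\le C\Psi$ uniformly in $\beta$.

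By convexity, along some sequence $\beta\uparrow1$ we have $h_\beta\to h$ locally uniformly and $(1-\beta)\min\mathcal V_\beta\to g$. The minimizers in the Bellman equation satisfy $\|u\|^2\le C\Psi(x)$, so dominated convergence gives (16). The minimizer $\kappa(x)$ is unique by strict convexity and obeys the same bound. It is therefore continuous.

For a stationary pair, $\mathbb E\,q(X^s(0),U^s(0))/(1-\beta)\ge\min\mathcal V_\beta$. Passing to the limit and using (5) proves the last claim.

It remains to prove the lower bound in (17). Let $X$ be the closed loop with $U=\kappa(X)$, and write $\bar x(k)=\mathbb EX(k)$ and $e(k)=\mathbb Eh(X(k))$. By (16),
$$\sum_{i=k}^{k'-1}\mathbb E\,q(X(i),U(i))=g(k'-k)+e(k)-e(k').\tag{18}$$
With (4), Jensen's inequality and (11), this gives
$$e\big(k+\operatorname{len}(\bar x(k))\big)\le e(k)-c\Psi(\bar x(k))+C.\tag{19}$$
For $X_0=x$ and $k=0$ we obtain $h(x)\ge c\Psi(x)-C$. ∎

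For the rest of this section $X$ denotes this closed loop, and $\mathbb E_x$ refers to $X_0=x$. By (17) and (18),
$$\mathbb E_x\Psi(X(k))\le C(\Psi(x)+k).\tag{20}$$
We need the time averages of $\mathbb E\Psi(X(k))$ to be bounded, and we prove this by induction on the block size. For a fixed $m\ge1$ write $p=2m+1$ and
$$a(x)=\max\{1,\ \tau_j(x):m_j\ge m\},\qquad\Psi_-(x)=\max\{1,\ \Psi_j(x):m_j<m\}.$$

**Lemma 5.** There is $M_0\in\mathbb N$ such that for all $x$ and all integers $L\ge M_0a(x)$,
$$\mathbb E_x\Psi(X(L))\le C\Upsilon,\qquad\Upsilon:=L^{-1/\alpha}\Psi(x)+\Psi_-(x)+L^{p-1}.$$

*Proof.* We first show that optimality keeps $e(k)$ close to $h(\bar x(k))$. Take $M_0\ge2^\alpha$ and $\theta=L^{-1/\alpha}\le\frac12$. Let $\bar u=\mathbb EU$, and let $(Z,V)$ be given by Lemma 3 for $x$ and $\theta$. Then $(1-\theta)(\bar x,\bar u)+\theta(Z,V)$ is an admissible solution of (1) starting at $x$. By (16), convexity and (13),
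$$h(x)+kg\le(1-\theta)\Big(\sum_{i<k}q(\bar x(i),\bar u(i))+h(\bar x(k))\Big)+C\theta(\Psi(x)+\theta^{-\alpha}k).$$
By Jensen's inequality and (18), the sum is at most $h(x)+kg-e(k)$. Since $h,g\ge0$ and $\theta^{1-\alpha}L\le L^{p-1}$, we obtain
$$h(\bar x(k))\le e(k)\le h(\bar x(k))+C\Upsilon\qquad(k\le L).\tag{21}$$
Lemma 2(a) also gives $\Psi_-(\bar x(k))\le C\Upsilon$ for $k\le L$.

By (17), (19) and (21), there are constants $C_1$ and $\vartheta\in(0,1)$ such that $k\le L$ and $\Psi(\bar x(k))>C_1\Upsilon$ imply the following:

- $\bar x(k)$ has type $0$ or a type $j$ with $m_j\ge m$;
- $c\Psi(\bar x(k))\le e(k)\le C\Psi(\bar x(k))$;
- $e(k+\operatorname{len}(\bar x(k)))\le\vartheta e(k)$.

By (17) it suffices to show $e(L)\le C\Upsilon$. If $\Psi(\bar x(k))\le C_1\Upsilon$ for some $k\le L$, this follows from (21) and $e(L)\le e(k)+gL$.

Otherwise start at $k_0=0$ and take steps $k_{i+1}=k_i+\operatorname{len}(\bar x(k_i))$ as long as $k_i\le L$. Give each step the type of $\bar x(k_i)$, and let $n_0$ be the number of steps of type $0$. A step of type $j\neq0$ has length comparable to $e(k_i)^{1/p_j}$, and $e(k_i)$ decreases geometrically. So the total length of the steps of type $j$ is at most $C$ times the length of the first one. If that step starts at $k_i$, its length is at most $C(a(x)+k_i)$ by Lemma 2(a).

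Order the nonzero types by first occurrence, and let $s_\nu$ be the total length of all steps belonging to the first $\nu$ types. We have shown
$$s_{\nu+1}\le s_\nu+C(a(x)+n_0+s_\nu),\qquad s_0=0.$$
There are at most $\#\mathcal J$ such types, and the total length of all steps exceeds $L$. Hence $L\le C_2(a(x)+n_0)$. For $M_0\ge2C_2$ this gives $n_0\ge L/(2C_2)$, and so $e(L)\le\vartheta^{n_0-1}h(x)+gL\le C\Upsilon$. ∎

The next lemma is the only place in the sufficiency proof where (M) is needed in place of (M$'$).

**Lemma 6.** If (M) holds, then $\sum_{k<N}\mathbb E_0\Psi(X(k))\le CN$ for all $N$.

*Proof.* The bound for $\|X(k)\|^2$ follows from (4) and (18). We show for each $m$ that
$$\sum_{k<N}\mathbb E_0\,a(X(k))^p\le C\sum_{k<N}\mathbb E_0\Psi_-(X(k)).\tag{22}$$
Since $\Psi_-=1$ for $m=1$, and $\Psi_j\le a^p$ if $m_j=m$, induction on $m$ then proves the lemma. Put $r=p+1$ and
$$s(x)=\big\lceil\max\{a(x),\ \Psi_-(x)^{1/p},\ \Psi(x)^{1/(2r)}\}\big\rceil .$$
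Note that $s^p\le2^p\Psi$.

*Step 1: growth bounds.* Let $Y(k)=\sum_{i<k}A^{k-1-i}W(i)$. By (8), (M) and (12), the coordinate $(\Pi_jY(k))_i$ has $L^{(p_j+1)/i}$-norm at most $Ck^{i-1/2}$. Thus $\|\tau_j(Y(k))\|_{L^{p_j+1}}=o(k)$.

Each path of $X-Y$ is a noise-free trajectory. If $m_j\ge m$, then $r\le p_j+1$. If $m_j<m$, then $p_j/p<1$ and $rp_j/p\le p_j+1$. By Lemma 2(a) there are therefore adapted variables $\zeta(k)\ge0$, not depending on $x$, with $\|\zeta(k)\|_{L^r}=o(k)$ and
$$a(X(k))\le C_3(a(x)+k)+\zeta(k),\qquad\Psi_-(X(k))^{1/p}\le C_3\Psi_-(x)^{1/p}+\zeta(k).\tag{23}$$
We take $C_3\in\mathbb N$.

*Step 2: decay on the time scale $t=s(x)$.* Define $K_0=0$ and $K_{i+1}=K_i+M_0(C_3(1+K_i)+1)$, and put $K=K_{2r\alpha}$. Let $\mathcal G_i$ be the event that $\zeta(K_{i'}t)\le t$ for all $i'<i$. Its probability tends to one as $t\to\infty$.

The event $\mathcal G_{i+1}$ belongs to $\mathcal F_{K_it}$. On it, (23) allows us to apply Lemma 5 at time $K_it$ with $L=(K_{i+1}-K_i)t$. Hence $f_i=\mathbb E_x[\Psi(X(K_it));\mathcal G_i]$ satisfies
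$$f_{i+1}\le Ct^{-1/\alpha}f_i+C\Psi_-(x)+o(t^p),\qquad f_0\le t^{2r},$$
uniformly over all $x$ with $s(x)=t$. After $2r\alpha$ iterations,
$$\mathbb E_x[s(X(Kt))^p;\mathcal G_{2r\alpha}]\le C\Psi_-(x)+o(t^p).\tag{24}$$

*Step 3: a drift inequality.* We claim that for all $x$
$$\mathbb E_x\,s(X(Ks(x)))^r\le\tfrac12s(x)^r+C\Psi_-(x)^{r/p}.\tag{25}$$
By (23),
$$\big(s(X(Kt))/t\big)^r\le C+C\big(\zeta(Kt)/t\big)^r+C\big(\Psi(X(Kt))/t^{2r}\big)^{1/2}.$$
The second term tends to zero in $L^1$ as $t\to\infty$, and the third is bounded in $L^2$ by (20). So the left side has bounded mean and is uniformly integrable along every sequence of initial states with $t\to\infty$.

If (25) failed for every $C$, there would thus be a sequence of initial states with $\Psi_-(x)/t^p\to0$ along which this mean exceeds $\frac12$. Since $\Psi_-\ge1$, we would have $t\to\infty$. By (24), $s(X(Kt))/t\to0$ in probability, hence in $L^r$. This contradiction proves (25).

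Next put $w=\Psi_-(x)^{1/p}\le s(x)$. For $k<w$, Lemma 2(a) gives $w^p\le C\Psi_-(\bar x(k))+Cw^{p-2}$. Because $\Psi_-\ge1$, the last term can be dropped after enlarging $C$. Jensen's inequality and summation over $k<w$ give the first of the following estimates, and (23) gives the second:
$$\Psi_-(x)^{r/p}\le C\sum_{k<Ks(x)}\mathbb E_x\Psi_-(X(k)),\qquad\sum_{k<Ks(x)}\mathbb E_x\,a(X(k))^p\le Cs(x)^r.\tag{26}$$

*Step 4: summation.* As in [12], sample the chain at the stopping times $\sigma_0=0$, $\sigma_{i+1}=\sigma_i+Ks(X(\sigma_i))$. The quantity $\Sigma_N=\sum_i\mathbb E_0[s(X(\sigma_i))^r;\sigma_i<N]$ is finite by (20) and (23). Since $\{\sigma_{i+1}<N\}\in\mathcal F_{\sigma_i}$, the strong Markov property, (25) and (26) give
$$\Sigma_N\le1+\tfrac12\Sigma_N+C\sum_{k<N}\mathbb E_0\Psi_-(X(k)).$$
By the second estimate in (26), the left side of (22) is at most $C\Sigma_N$. This proves (22). ∎

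**Theorem 1.** Assume $\rho(\bar A)\le1$ and (M). Then there is a stationary pair with $U^s=\kappa(X^s)$ and $\mathbb E\Psi(X^s(k))<\infty$. Its cost is $\ell^s=g-\mathbb E\|W\|_S^2$, which is minimal among all stationary pairs.

*Proof.* The closed loop is a Feller chain because $\kappa$ is continuous. By Lemma 6, the averages of the laws of $X(0),\dots,X(N-1)$ with $X_0=0$ are tight. Each limit point $\varrho^s$ is invariant and satisfies $\int\Psi\,d\varrho^s<\infty$. Take any $\mathcal F_0$-measurable $X^s(0)\sim\varrho^s$. As $h$ is integrable, (16) gives $\mathbb E\,q(X^s(k),U^s(k))=g$. Now use (5) and Lemma 4. ∎

## IV. STOCHASTIC DISSIPATIVITY AND TURNPIKE

The storage function has two new ingredients. The first is a required supply in the sense of [1] for the difference of two solutions:
$$\Lambda(x)=\inf\Big\{\Psi(z(0))+\sum_{k<N}\|(z(k),v(k))\|_H^2\Big\}.$$
The infimum is over all $N\ge0$ and all noise-free trajectories with $z(N)=x$. For fixed $N$ it is lower semicontinuous in $x$ by coercivity, so $\Lambda$ is Borel. Lemma 2(c), the choice $N=0$, and concatenation give
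$$c\Psi\le\Lambda\le\Psi,\qquad\Lambda(Ax+Bv)\le\Lambda(x)+\|(x,v)\|_H^2\quad(v\in\mathbb U-\mathbb U).\tag{27}$$

The second ingredient is $h$, evaluated only a small fraction of the way from $X^s(k)$ to $X(k)$. This makes it small enough for $\Lambda$ to dominate it.

**Theorem 2.** Assume $\rho(\bar A)\le1$ and (M), and let $(X^s,U^s)$ be the pair from Theorem 1. Let $\gamma\in(0,1)$ and $\nu=(1-\gamma)/2$. For small enough $\theta\in(0,\nu]$ the function
$$\lambda(k,X)=\mathbb E\Big[\|X\|_S^2+\nu\Lambda(X-X^s(k))-\theta^{-1}h\big(X^s(k)+\theta(X-X^s(k))\big)\Big]$$
is finite whenever $\mathbb E\Psi(X)<\infty$, and $\lambda(k,X)\ge\mathbb E\|X\|_S^2-C_\theta$ with a constant independent of $k$ and $X$. Every admissible solution with $\mathbb E\Psi(X(k))<\infty$ satisfies
$$\ell(X(k),U(k))-\ell^s+\lambda(k,X(k))-\lambda(k+1,X(k+1))\ge\gamma\,\mathbb E\|\Delta(k)\|_H^2.\tag{28}$$

*Proof.* Write $\widetilde X=X-X^s$ and $(X^\theta,U^\theta)=(X^s,U^s)+\theta\Delta$. By (9) and (17),
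$$\theta^{-1}h(X^\theta)\le C\theta^{-1}\Psi(X^s)+C\theta\Psi(\widetilde X).$$
The first term is integrable by Theorem 1. For small $\theta$ the second is at most $\nu\Lambda(\widetilde X)$ by (27). This proves finiteness and the lower bound.

The pair $(X^\theta,U^\theta)$ is an admissible solution of (1). Hence (16) and the convexity of $\varphi$ give
$$\begin{aligned}g+\mathbb Eh(X^\theta(k))-\mathbb Eh(X^\theta(k+1))&\le\mathbb E\,q(X^\theta(k),U^\theta(k))\\&\le(1-\theta)g+\theta\,\mathbb E\,q(X(k),U(k))-\theta(1-\theta)\mathbb E\|\Delta(k)\|_H^2.\end{aligned}$$
Divide by $\theta$ and insert (5). Then add the inequality
$$\nu\,\mathbb E\big[\Lambda(\widetilde X(k))-\Lambda(\widetilde X(k+1))\big]\ge-\nu\,\mathbb E\|\Delta(k)\|_H^2,$$
which follows from (27). The result is (28) with the factor $1-\theta-\nu\ge\gamma$. ∎

We pass from dissipativity to the turnpike property by summation and Markov's inequality, as in [4]. We also verify cheap reachability, so that the result applies to the optimal controls on all horizons with one value of $\delta$.

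**Theorem 3.** Assume $\rho(\bar A)\le1$ and (M), and let $(X^s,U^s)$ be the pair from Theorem 1. There is a constant $C$ such that the following holds for every $X_0$ with $C_0:=C\,\mathbb E\Psi(X_0)<\infty$, in particular for every deterministic or Gaussian $X_0$.

(a) $|\inf_UJ_N(X_0,U)-N\ell^s|\le C_0$ for all $N$.

(b) Let $U$ be admissible and satisfy (7). Then there is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le2(\delta+C_0)$ such that, almost surely,
$$\#\{k<N:\|\Delta(k)\|_H^2\ge\varepsilon\}\le\Xi/\varepsilon\qquad\text{for all }\varepsilon>0.$$

(c) For the same controls and all $\varepsilon,\eta>0$,
$$\#\big\{k<N:\mathbb P(\|\Delta(k)\|_H^2\ge\varepsilon)\le\eta\big\}\ge N-\frac{2(\delta+C_0)}{\varepsilon\eta}.$$

*Proof.* Set $\Xi=\sum_{k<N}\|\Delta(k)\|_H^2$ and $\gamma=\frac12$. Since $\lambda(0,X_0)\le C\,\mathbb E\Psi(X_0)$, summing (28) gives
$$\tfrac12\mathbb E\,\Xi+\mathbb E\|X(N)\|_S^2\le J_N(X_0,U)-N\ell^s+C\,\mathbb E\Psi(X_0).\tag{29}$$
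This proves (b) and the lower bound in (a). Taking expectations in (b) gives $\sum_{k<N}\mathbb P(\|\Delta(k)\|_H^2\ge\varepsilon)\le2(\delta+C_0)/\varepsilon$, which implies (c).

For the upper bound in (a) take $U=\kappa(X)$. By (5) and (18),
$$J_N(X_0,U)-N\ell^s\le\mathbb Eh(X_0)+\mathbb E\|X(N)\|_S^2.\tag{30}$$
Inserting (30) into (29) shows $\mathbb E\,\Xi\le C\,\mathbb E\Psi(X_0)$ for every $N$. Hence $\mathbb E\|X(k)\|^2\le C\,\mathbb E\Psi(X_0)$ for every $k$, and (30) completes the proof. ∎

**Remark 1.** If $\mathbb U=\mathbb R^l$, stabilizability gives $\rho(\bar A)<1$ and $\mathcal J=\emptyset$. Theorem 3(c) then contains [4, Theorem 3], with $H/2$ as the weight matrix.

**Remark 2.** The generalizations in [5] can be combined with the constraints. Linear cost terms are part of $\varphi$. A constant drift is removed by a shift, provided the mean dynamics have a steady state with input in $\operatorname{int}\mathbb U$.

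For a variance penalty $\mathbb E\|Z-\mathbb EZ\|_G^2$, where $Z=(X,U)$ and $G=\operatorname{diag}(Q_2,R_2)\ge0$, first add $\mathbb E\|Z-z\|_G^2$ to (2), with $z\in\operatorname{im}G$ fixed. This replaces $H$ by $H+G$. The optimal stationary cost is $\|z\|_G^2$ plus a finite concave function of $z$, and it is coercive on $\operatorname{im}G$ by (4) and (5). So it has a minimizer $z^*$, and minimality forces $G(\mathbb EZ^s-z^*)=0$ for the associated pair. Therefore
$$\mathbb E\|Z-\mathbb EZ\|_G^2=\mathbb E\|Z-z^*\|_G^2-\|\mathbb E\Delta\|_G^2.$$
For $\gamma$ near one, $\gamma(H+G)-G\ge H/2$. Thus (28) with factor $\frac12$ and Theorem 3 carry over to the penalized cost.

We now show that the hypotheses cannot be weakened.

**Theorem 4.** Under the assumptions of Section II-A, the following are equivalent.

(i) $\rho(\bar A)\le1$ and (M) holds.

(ii) Some stationary pair is cheaply reachable from every deterministic initial value, and (28) holds along all admissible solutions with such initial values, for some $\gamma>0$ and some real-valued storage function bounded from below.

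(iii) Some stationary pair is a turnpike in probability for every deterministic initial value.

*Proof.* Theorems 2 and 3 give (i)⇒(ii). Summing (28) and applying Markov's inequality gives (ii)⇒(iii). Now assume (iii).

*Step 1: $\rho(\bar A)\le1$.* Otherwise there is a complex row vector $\psi\ne0$ with $\psi\mathcal R=0$, $\psi A=\mu\psi$ and $|\mu|>1$. For every admissible control, $|\psi\,\mathbb EX(k+1)|\ge|\mu|\,|\psi\,\mathbb EX(k)|-C$. If $|\psi X_0|$ is large, (4) and (5) show that $\inf_UJ_N$ grows exponentially. This contradicts (6).

*Step 2: (M$'$) holds.* For an admissible solution and $k>i$ put
$$d_i(k)=\mathbb E[X(k)\mid\mathcal F_{i+1}]-\mathbb E[X(k)\mid\mathcal F_i].$$
Conditional expectations of the inputs lie in $\mathbb U$. So, almost surely, $d_i(\cdot)$ is a noise-free trajectory with $d_i(i+1)=W(i)$. Apply this to the stationary pair. Orthogonality and Lemma 2(b) with $t=\lfloor\tau_j(W(i))\rfloor$ give
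$$2N\,\mathbb E\|X^s(0)\|^2\ge\sum_{i<N}\ \sum_{k=i+1}^{i+N}\mathbb E\|d_i(k)\|^2\ge cN\,\mathbb E[\Psi_j(W);\,t_0\le\tau_j(W)\le N].$$
Letting $N\to\infty$ proves (M$'$). In particular, Lemma 4 applies.

*Step 3: (M) holds.* Suppose $\mathbb E\,\tau_j(W)^{p_j+1}=\infty$ for some $j$, and consider any admissible solution with $X_0=0$. By Lemma 2(a), $\tau_j(d_i(N))\ge c\,\tau_j(W(i))$ whenever $N-1-i\le c\,\tau_j(W(i))$. Apply the first inequality of (12) to each coordinate of $\Pi_j(X(N)-\mathbb E[X(N)\mid\mathcal F_0])$, with exponent $p_j/i'$ for coordinate $i'$. This yields
$$\mathbb E\Psi_j(X(N))\ge c\sum_{i<N}\mathbb E\Psi_j(d_i(N))\ge c\,\mathbb E\big[\Psi_j(W)\min\{N,\tau_j(W)\}\big]\to\infty .$$
By (17), $\mathbb Eh(X(N))\to\infty$.

Fix $K\in\mathbb N$ and $u\in\mathbb U$. Apply the constant input $u$ for $k<K$ and the feedback $\kappa$ afterwards. By (16), there is a constant $C_{K,u}$ such that for $N\ge K$
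$$\sum_{k<N}\mathbb E\,q(X(k),U(k))=Ng+C_{K,u}-\mathbb Eh(X(N)).$$
By (4), this implies $\liminf_N\mathbb E\|X(N)\|^2<\infty$. By (5) and the last claim of Lemma 4,
$$J_N(0,U)-N\ell^s\le C_{K,u}-\mathbb Eh(X(N))+\mathbb E\|X(N)\|_S^2.$$
The right side is negative for some $N\ge K$. On that horizon the control satisfies (7) for every $\delta>0$.

Now take $u\ne u'$ in $\mathbb U$ and set $\varepsilon=\lambda_{\min}(H)\|u-u'\|^2/4$. At each time $k<K$, with probability at least $\frac12$ a fixed one of $u,u'$ is at distance at least $\|u-u'\|/2$ from $U^s(k)$. So one of the two resulting controls has $\mathbb P(\|\Delta(k)\|_H^2\ge\varepsilon)\ge\frac12$ at $K/2$ or more times. Since $K$ is arbitrary, this contradicts (iii). ∎

**Remark 3.** The converse concerns the benchmark (7) used in [4]. When (M) fails but (M$'$) holds, the cost left unpaid at the end of the horizon grows without bound, and it can finance arbitrarily long deviations. Theorem 4 does not assert that the exact finite-horizon minimizers deviate in this way.

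## V. EXAMPLES

Consider the scalar system $X(k+1)=aX(k)+U(k)+W(k)$ with the stage cost $\mathbb E[X^2+5U^2]$ of [4], and add the constraint $|U|\le1$. Consider also the double integrator
$$X_1(k+1)=X_1(k)+U(k)+W_1(k),\qquad X_2(k+1)=X_2(k)+X_1(k)+W_2(k)$$
with $|U|\le1$, $Q=I$ and $R=1$. Theorem 4 gives the following answers for centered square integrable noise.

| System | Statement (iii) of Theorem 4 holds |
|---|---|
| scalar, $-1<a<1$ | always |
| scalar, $a=\pm1$ | if and only if $W\in L^4$ |
| scalar, $a^2>1$, including $a=1.2$ from [4] | never |
| double integrator | if and only if $W_1\in L^6$ and $W_2\in L^3$ |
| double integrator with an additional unconstrained input acting on $X_2$ | if and only if $W_1\in L^4$ |

In the last row, $\mathcal R$ is the $X_2$-axis and $\bar A=1$. None of the thresholds depends on the size of the input bound.

## VI. SUMMARY

We characterized strict dissipativity with cheap reachability, and the pathwise turnpike property of Definition 2, for stabilizable and detectable linear-quadratic problems with i.i.d. noise and fully or partly bounded inputs. Both hold exactly when $\rho(\bar A)\le1$ and the noise satisfies (M). The storage function combines the relative value function with a required supply for the difference dynamics. Exponential rates, state constraints and one-sided unbounded input sets are not covered.
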